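\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\allowdisplaybreaks[1]

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{coro}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{example}[defi]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
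\end{center}
\thispagestyle{empty}
\noindent
{\bf \Large A note on gaussian marginals of pure states in $L^2(\R^n)$}
\vspace{0.6cm}

\noindent
{\small
{\bf Abstract.} Let $n\ge2$. For every finite family of subspaces of dimension at most $n-1$ in the phase space $\R^{2n}$ we construct a nongaussian pure state in $L^2(\R^n)$ whose marginals on all these subspaces are exactly gaussian. The bound $n-1$ is sharp, since two suitable subspaces of dimension $n$ force a pure state to be gaussian. If the subspaces are totally real, span the phase space and have largest dimension $s<n$, then the largest linear space of wave functions sharing the marginals of the thermal state with variance parameter $T$ has dimension $T^{n-s+o(1)}$ as $T\to\infty$.
}

\vspace{0.4cm}
\noindent
{\small AMS 2020 subject classification: primary, 81S30, 60E10; secondary, 62E10, 81P73}

\section{Introduction}
The work of G.G. Hamedani and M.N. Tata \cite{ht} in the plane, and of B.G. Manjunath and K.R. Parthasarathy \cite{mp} in $\R^n$, tells us how many gaussian marginals make a probability measure gaussian. Finitely many hyperplanes never suffice and infinitely many always do; see also \cite{cfr}. The same question arises for a quantum system of $n$ modes. Here the linear functionals are the quadratures, that is, the real linear combinations of $n$ positions and $n$ momenta. Their distributions are what homodyne detection measures, and they are used to detect nongaussianity \cite{wa}. A marginal on a subspace of the phase space $\R^{2n}$ may be the joint law of commuting quadratures, the reduced state of some modes, or a combination of the two.

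The examples in \cite{mp} add to the gaussian characteristic function a term vanishing on the given subspaces. Such an addition does not preserve purity, and for pure states even the existence of two states with \emph{equal} marginals is delicate. For one mode it was shown for three quadratures by C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo \cite{chst}, for finitely many rational slopes by S. Andreys and P. Jaming \cite{aj}, and only recently for every finite family by X. Fang and S. Hou \cite{fh}. These results do not prescribe the common marginals. Prescribing them to be gaussian fixes their tails exactly, and for one mode two gaussian quadratures already force a pure state to be gaussian.

We show that this rigidity disappears below half the dimension of the phase space. Let $S_1,\dots,S_N$ be subspaces of $\R^{2n}=\C^n$ whose largest dimension $s$ satisfies $1\le s\le n-1$, and let $\eta>0$. Our construction has the following features.

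(1) Whatever the position of the $S_j$, there is a nongaussian pure state, with a Schwartz wave function, whose marginal on each $S_j$ is gaussian (Corollary \ref{cor}).

(2) If the $S_j$ are totally real, meaning $S_j\cap iS_j=\{0\}$, the marginals can be taken to be those of the thermal state with characteristic function $e^{-T|z|^2/2}$, for any sufficiently large $T$. Moreover they are shared by all unit vectors of a linear space of dimension at least $T^{n-s-\eta}$. When the $S_j$ span the phase space, no such space has dimension above $CT^{n-s}$ (Theorem \ref{main}).

(3) These spaces are quantum codes of finite energy which satisfy the error correction conditions exactly, for displacements of any size along finitely many subspaces whose pairwise sums have dimension less than $n$ (Remark \ref{code}).

In the other direction, a pure state with gaussian marginals on two transversal Lagrangian subspaces is gaussian (Theorem \ref{rigid}). Thus $n-1$ is exactly the largest dimension for which (1) holds for every finite family. We also show that total reality cannot be omitted from (2). We do not classify individual families containing subspaces of dimension $n$ or more.

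The construction starts from an infinite superposition of the grid states of D. Gottesman, A. Kitaev and J. Preskill \cite{gkp}. Lattice methods were used for the Pauli problem in \cite{aj}, following Janssen, with rational directions. Here the lattice is instead chosen to stay away from the subspaces. The shifts of the grid states are chosen by the Lov\'asz local lemma, and the remaining error is removed by a contraction argument. Linear relations between the marginals are handled by a theorem of M. Hartz \cite{ha}. The short proof of Theorem \ref{rigid} follows the entire function argument of R.L. Hudson \cite{hu}.

\section{A reformulation of the marginal conditions}
We identify $\cH=L^2(\R^n)$ with the boson Fock space over $\C^n$; see \cite{fo,pa} for the standard facts used below. Inner products are antilinear in the first variable. The exponential vectors satisfy $\ip{e(w)}{e(w')}=e^{\ip{w}{w'}}$, and the Weyl operators satisfy
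\begin{gather*}
W(z)e(w)=e^{-\frac12|z|^2-\ip{z}{w}}e(w+z),\\
W(z)W(z')=e^{-i\im\ip{z}{z'}}W(z+z').
\end{gather*}
In terms of positions and momenta, $W(z)=e^{iY(z)}$ with $Y(z)=\sqrt2(\im z\cdot Q-\re z\cdot P)$. A subspace of $\C^n$ always means a real linear subspace, and the symplectic form is $\im\ip{z}{z'}$.

\begin{defi}
The characteristic function of a unit vector $\psi\in\cH$ is $\chi_\psi(z)=\ip{\psi}{W(z)\psi}$. The marginal of $\psi$ on a subspace $S$ is gaussian if $\chi_\psi=e^{il-q}$ on $S$, for a real linear form $l$ and a real quadratic form $q$. The state $\psi$ is gaussian if this holds for $S=\C^n$.
\end{defi}

Let $\cN$ be the number operator. For $0<t\le1$ put
\[
r=e^{-t},\quad \tau=r^{\cN},\quad Z_m=\Tr\tau^m=(1-r^m)^{-n},\quad T=\coth t,\quad L=t^{-1/2}.
\]
Thus $\tau e(w)=e(rw)$ and $L^2\le T\le2L^2$. The thermal state $\rho_T=\tau^2/Z_2$ has characteristic function $\Tr\rho_TW(z)=e^{-T|z|^2/2}$. All our estimates come from the following one.

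\begin{lemma}\label{trace}
For $m\le6$ and $z_1,\dots,z_m\in\C^n$,
\[
\bigl|\Tr\bigl(\tau W(z_1)\cdots\tau W(z_m)\bigr)\bigr|\le Z_m\exp\Bigl(-\frac{L^2}{12}\Bigl|\sum_kz_k\Bigr|^2-\frac1{12L^2}\sum_k|z_k|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Write $W(z)=e^{-|z|^2/2}e^{a^\dagger(z)}e^{-a(z)}$. Move creation operators to the left and annihilation operators to the right, and use $\Tr(e^{a^\dagger(u)}\tau^me^{-a(v)})=Z_m\exp(-\ip{v}{u}/(1-r^m))$. The trace becomes
\begin{equation}\label{wick}
Z_m\exp\Bigl(-\frac{1+r^m}{2(1-r^m)}\sum_k|z_k|^2-\sum_{j<k}\frac{r^{k-j}\ip{z_j}{z_k}+r^{m-k+j}\ip{z_k}{z_j}}{1-r^m}\Bigr).
\end{equation}
The real part of the exponent is $-\frac12\sum_{j,k}A_{jk}\re\ip{z_j}{z_k}$, where $A_{jk}$ is the sum of $r^{|l|}$ over $l\equiv j-k \pmod m$. This circulant matrix has eigenvalues $(1-r^2)/|1-re^{2\pi ik/m}|^2$. All are at least $\tanh(t/2)\ge t/3$, and the eigenvalue of the constant vector is $\coth(t/2)\ge2/t$. Hence the quadratic form is at least $\frac t3\sum|z_k|^2$ and at least $\frac2{mt}|\sum z_k|^2$. Average the two bounds.
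\end{proof}

We shall look for states of the form $\tau\xi$, where $\xi$ is spread evenly over the phase space. To control gaussian tails we continue $\tau W(z)\tau$ analytically in $z$. Let $\mathbb V=\C^n\otimes_\R\C$, with elements $\zeta=x\otimes1+y\otimes i$. Let $\zeta\cdot\zeta'$ be the complex bilinear extension of $\re\ip{x}{x'}$, and give $\mathbb V$ the inner product $\bar\zeta\cdot\zeta'$. Define $A(\zeta)$ by
\[
\ip{e(w')}{A(\zeta)e(w)}=\exp\bigl(r\ip{w'}{x+iy}-r\ip{x-iy}{w}+r^2\ip{w'}{w}\bigr).
\]
The right side is holomorphic in $\zeta$, and $A(x\otimes1)=e^{|x|^2/2}\tau W(x)\tau$. The corresponding matrix element of $W(u)\tau^2W(-v)$ is
\[
e^{-\frac12|u|^2-\frac12|v|^2+r^2\ip{u}{v}}\exp\bigl(\ip{w'}{u-r^2v}+\ip{v-r^2u}{w}+r^2\ip{w'}{w}\bigr).
\]
Therefore $A(\zeta)$ is a nonzero scalar multiple of $W(u)\tau^2W(-v)$, where
\begin{equation}\label{uv}
u-v=\frac{x}{\cosh t},\qquad u+v=\frac{iy}{\sinh t}.
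\end{equation}
In particular $A(\zeta)$ is locally bounded, and hence holomorphic, in Hilbert--Schmidt norm. For $y=0$ the comparison gives
\begin{equation}\label{decay}
\|\tau W(x)\tau\|=e^{-\frac12|x|^2\tanh t}.
\end{equation}

Now set $\gamma=(\sinh2t)^{-1/2}\zeta$ and
\[
E_\gamma=Z_4^{-1/2}\exp\bigl(\tfrac12(\coth2t-1)\,\zeta\cdot\zeta-\tfrac12|\gamma|^2\bigr)A(\zeta).
\]
We always write $u,v$ for the points attached to $\gamma$ by (\ref{uv}), and $u',v'$ for those attached to $\gamma'$. Apply (\ref{wick}) with $m=4$ to $(x',0,-x,0)$ and continue analytically. This gives
\begin{equation}\label{gram}
\Tr(E_{\gamma'}E_\gamma^*)=K(\gamma',\gamma):=\exp\bigl(\bar\gamma\cdot\gamma'-\tfrac12|\gamma|^2-\tfrac12|\gamma'|^2\bigr).
\end{equation}
This kernel does not depend on $t$. Since $E_\gamma$ has Hilbert--Schmidt norm one,
\begin{equation}\label{E}
E_\gamma=\omega(\gamma)W(u)\tau^2W(-v),\qquad|\omega(\gamma)|=Z_4^{-1/2}\le1 .
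\end{equation}
The definition also shows that $E_\gamma^*=E_{-\bar\gamma}$.

From here until Theorem \ref{main} we fix totally real subspaces $S_1,\dots,S_N$ of a common dimension $s$, $1\le s\le n-1$, and a number $0<\eta\le1$. Positive constants $C,c$ depend only on these data.

Let $\Gamma$ be the disjoint union of the spaces $\Gamma_j=S_j\otimes_\R\C\subset\mathbb V$. On each $\Gamma_j$ let $d\gamma$ be $\pi^{-s}$ times Lebesgue measure. By (\ref{uv}), $u-v\in S_j$ and $u+v\in iS_j$ are linear coordinates on $\Gamma_j$, and
\begin{equation}\label{measure}
d\gamma=(2\pi)^{-s}\,d(u-v)\,d(u+v).
\end{equation}
Total reality gives a constant $C_0\ge1$ such that on each $\Gamma_j$
\begin{equation}\label{real}
|u|\le C_0|v|,\qquad|v|\le C_0|u|,\qquad|u-v|\le C_0|v|.
\end{equation}
By linearity these bounds also apply to the difference of two points of $\Gamma_j$. In particular
\begin{equation}\label{poly}
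\sup_{w\in\C^n}\int_\Gamma e^{-c|v-w|^2/L^2}\,d\gamma\le CL^{2s}.
\end{equation}

Let $\cB$ be the space of bounded Borel functions on $\Gamma$ with the supremum norm, and put $(Kh)(\gamma')=\int_\Gamma K(\gamma',\gamma)h(\gamma)\,d\gamma$. Marginals on different subspaces obey compatibility relations, so $K$ need not be invertible. The next lemma provides a substitute.

\begin{lemma}\label{linear}
There are a closed subspace $\cY\subset\cB$ and a bounded operator $K_1$ on $\cB$, both independent of $t$, such that $KK_1h=h$ for all $h\in\cY$. The space $\cY$ contains $\gamma\mapsto\Tr(XE_\gamma)$ for every Hilbert--Schmidt operator $X$, and it is closed under bounded pointwise limits of sequences.
\end{lemma}

\begin{proof}
We use the following theorem of Hartz \cite{ha}: if $V_1,\dots,V_N$ are complex subspaces of a finite dimensional Hilbert space, then the algebraic sum of the full Fock spaces $\bigoplus_{m\ge0}V_j^{\otimes m}$ is closed. Equivalently, the sum of the orthogonal projections onto these spaces has spectrum in $\{0\}\cup[c,N]$ for some $c>0$. The symmetric tensors reduce each projection. So the same spectral statement holds for $H=\sum_j\Pi_j$, where $\Pi_j$ projects the boson Fock space over $\mathbb V$ onto the boson Fock space over $\Gamma_j$.

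Let $k_\gamma=e^{-|\gamma|^2/2}e(\gamma)$ in that space. Then $K(\gamma',\gamma)=\ip{k_\gamma}{k_{\gamma'}}$ and $H=\int_\Gamma|k_\gamma\rangle\langle k_\gamma|\,d\gamma$. For $\gamma\in\Gamma$ we have $k_\gamma\perp\ker H$, whence
\begin{equation}\label{gap}
\|(1-H/N)^mk_\gamma\|\le e^{-cm}.
\end{equation}
The operator $F_m=K(1-K/N)^m$ has kernel $\ip{k_\gamma}{(1-H/N)^mk_{\gamma'}}$, which is bounded by $e^{-cm}$. Also $|K(\gamma',\gamma)|=e^{-|\gamma-\gamma'|^2/2}$, so the triangle inequality gives
\[
\sup_{\gamma'}\int_\Gamma|F_m(\gamma',\gamma)|\,e^{|\gamma-\gamma'|}\,d\gamma\le C^{m+1}.
\]
Use the first bound where $|\gamma-\gamma'|\le C'(m+1)$, with $C'$ large, and the second elsewhere. It follows that $\sup_{\gamma'}\int|F_m(\gamma',\gamma)|\,d\gamma$ decays exponentially in $m$. (This is the familiar argument for inverses of band matrices \cite{dms}.) Thus
\[
K_0=N^{-1}\sum_{m\ge0}F_m,\qquad K_1=N^{-2}\sum_{m\ge0}(m+1)F_m
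\]
are bounded integral operators on $\cB$. Telescoping gives
\[
KK_1=K_0=\lim_{m\to\infty}\bigl(1-(1-K/N)^m\bigr).
\]

Put $\cY=\{h:K_0h=h\}$. It is closed under bounded pointwise limits by dominated convergence. By (\ref{gram}), $k_\gamma\mapsto E_\gamma$ extends to an isometry. Hence $h(\gamma)=\Tr(XE_\gamma)$ equals $\ip{f}{k_\gamma}$ for some vector $f$. Then $(1-K/N)^mh(\gamma)=\ip{f}{(1-H/N)^mk_\gamma}\to0$ by (\ref{gap}), so $h\in\cY$.
\end{proof}

The objects $\xi$ will not belong to $\cH$, and we describe them by their localizations. Identify $f\in\cH$ with the map $u\mapsto\tau W(-u)f$. Let $\cX$ be the vector space of maps $\xi:\C^n\to\cH$ that are pointwise norm limits of uniformly bounded sequences of such maps. Put $\|\xi\|_\cX=\sup_u\|\xi(u)\|$ and
\[
B(\xi,\xi')(\gamma)=\omega(\gamma)\ip{\xi(u)}{\xi'(v)},\qquad\gamma\in\Gamma .
\]
For $f,f'\in\cH$ this is $\ip{f}{E_\gamma f'}$. Passing to limits, we obtain $B(\xi,\xi')\in\cY$ and
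\begin{equation}\label{B}
\|B(\xi,\xi')\|\le\|\xi\|_\cX\|\xi'\|_\cX,\qquad B(\xi',\xi)(\gamma)=\overline{B(\xi,\xi')(-\bar\gamma)}.
\end{equation}
The function $\gamma\mapsto\Tr E_\gamma$ also lies in $\cY$, as one sees by approximating the identity with projections of finite rank.

Our aim is to solve, in $\cX$, the equations
\begin{equation}\label{goal}
B(\xi_\alpha,\xi_\beta)(\gamma)=\delta_{\alpha\beta}\Tr E_\gamma,\qquad\gamma\in\Gamma,\quad1\le\alpha,\beta\le d.
\end{equation}
When $y=0$ the operator $E_\gamma$ is a positive multiple of $\tau W(x)\tau$. So (\ref{goal}) implies that the vectors $\psi_\alpha=Z_2^{-1/2}\xi_\alpha(0)\in\cH$ satisfy
\begin{equation}\label{KL}
\ip{\psi_\alpha}{W(x)\psi_\beta}=\delta_{\alpha\beta}\,e^{-T|x|^2/2},\qquad x\in S_1\cup\dots\cup S_N.
\end{equation}

\section{A perturbation of superposed grid states}
Throughout this section $L$ is sufficiently large. A quantity is called \emph{negligible} if it is $O(L^{-m})$ for every $m$, uniformly in all points and indices. Put
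\begin{gather*}
\ell=\lceil L^{\eta/(100n)}\rceil,\qquad D=L\ell,\qquad\varepsilon=\ell/L,\qquad\sigma=\lfloor L/\ell\rfloor,\\
M=\ell^{15n},\qquad d=\lfloor L^{2(n-s)-\eta}\rfloor,\qquad\nu=\lceil8n/\eta\rceil .
\end{gather*}
Note that $L^Ce^{-c\ell^2}$ is negligible. Let $\Omega_j$ be the open $2\varepsilon$-neighbourhood of $\{x\in S_j:|x|\le2C_0D\}$. Its volume is at most $CV$, where
\begin{equation}\label{V}
V=D^s\varepsilon^{2n-s}=\ell^{2n}L^{-2(n-s)},\qquad dV\le\ell^{2n}L^{-\eta}.
\end{equation}
The hypothesis $s<n$ is needed precisely to make $V$ small.

We first choose a lattice. Let $\Lambda_0=\sqrt\pi(\Z+i\Z)^n$ and let $U$ be a Haar distributed unitary matrix. For $\lambda\ne0$ the point $U\lambda$ is uniform on a sphere. It lies in $\Omega_j$ with probability at most $C(\varepsilon/|\lambda|)^{2n-s}$, and with probability zero if $|\lambda|>CD$. The sum of these probabilities over $j$ and $\lambda\in\Lambda_0\setminus\{0\}$ is at most $CV<1$. We can therefore fix $\Lambda=U\Lambda_0$ with
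\begin{equation}\label{dioph}
\Lambda\cap\Omega_j=\{0\},\qquad1\le j\le N.
\end{equation}

For $\lambda=\sqrt\pi(m+im')\in\Lambda_0$ we have
\[
W(\lambda)=(-1)^{m\cdot m'}e^{i\sqrt{2\pi}\,m'\cdot Q}e^{-i\sqrt{2\pi}\,m\cdot P}.
\]
By Poisson summation, the Dirac comb $g=(2\pi)^{n/4}\sum_{m\in\Z^n}\delta_{\sqrt{2\pi}m}$ satisfies $|g\rangle\langle g|=\sum_{\lambda\in\Lambda_0}(-1)^{m\cdot m'}W(\lambda)$ as a form on the Schwartz space. Replace $g$ by its image under the second quantization of $U$. Then
\[
|g\rangle\langle g|=\sum_{\lambda\in\Lambda}\vartheta_\lambda W(\lambda),\qquad\vartheta_\lambda=\pm1,\quad\vartheta_0=1 .
\]
The operator $\tau$ maps tempered distributions into $\cH$. The vectors $\tau W(z)g$ are the grid states of finite energy.

A \emph{label} is a triple $a=(p,\alpha,k)$ with $p\in\sigma\Lambda$, $1\le\alpha\le d$ and $1\le k\le M$. We call $p=p_a$ its site and $\alpha$ its colour. Each label will receive a shift $c_a\in\C^n/\Lambda$, represented in a fixed fundamental domain. Define
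\[
f_a=W(p_a)\tau W(c_a)g .
\]
Then
\begin{equation}\label{expand}
|f_b\rangle\langle f_a|=\sum_{\lambda\in\Lambda}\vartheta_{ab\lambda}X_{ab\lambda},\qquad X_{ab\lambda}=W(p_b)\tau W(c_b-c_a+\lambda)\tau W(-p_a),
\end{equation}
where $|\vartheta_{ab\lambda}|=1$ and $\vartheta_{aa\lambda}=\vartheta_\lambda e^{-2i\im\ip{c_a}{\lambda}}$. The series converges in norm by (\ref{decay}).

\begin{lemma}\label{shifts}
The shifts can be chosen so that none of the following events occurs.

{\rm(i)} For two labels $a\ne b$, there is $\gamma\in\Gamma$ with
\[
|u-p_a|<D,\qquad|v-p_b|<D,\qquad\dist(u-v+c_b-c_a,\Lambda)<\varepsilon .
\]

{\rm(ii)} For an index $j$ and a $j$-admissible list $(a_1,b_1),\dots,(a_\nu,b_\nu)$,
\[
(c_{b_k}-c_{a_k})-(c_{b_1}-c_{a_1})\in\Omega_j+\Lambda,\qquad2\le k\le\nu .
\]
Here a list is $j$-admissible if its pairs are $\nu$ distinct edges of a forest on the labels, all $a_k$ have the same colour, and there are $\gamma'\in\Gamma$ and $\gamma_1,\dots,\gamma_\nu\in\Gamma_j$ for which $|u'-p_{a_k}|$, $|u_k-p_{b_k}|$ and $|v_k-v'|$ are all less than $D$.

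{\rm(iii)} For a site $p$ and a colour $\alpha$, there is $\lambda\in\Lambda$ with $0<|\lambda|<D$ and
\[
\Bigl|\sum_{k=1}^Me^{-2i\im\ip{c_{(p,\alpha,k)}}{\lambda}}\Bigr|>M^{2/3}.
\]
\end{lemma}

\begin{proof}
Take the shifts independent and uniform on $\C^n/\Lambda$. Fix one label. We bound the sum of the probabilities of the events involving it. A ball of radius $CD$ contains $O(\ell^{4n})$ sites, and hence $O(\ell^{19n})$ labels of each colour.

In (i), by (\ref{real}), the event is empty unless the site of the other label lies in one of a bounded number of balls of radius $CD$. For given $a,b$ and $\gamma\in\Gamma_j$, the possible values of $u-v$ lie in $S_j$ and within $2C_0D$ of one another. The event thus confines $c_b-c_a$ to $N$ translates of the sets $\Omega_j$ modulo $\Lambda$. The sum of the probabilities is at most $C\ell^{19n}dV\le C\ell^{21n}L^{-\eta}$.

In (ii), repeated use of (\ref{real}) shows that one site of an admissible list confines all the others to a bounded number of balls of radius $CD$. A list involves $\nu+1$ choices of colour, one of which is fixed. So there are at most $C\ell^{38n\nu}d^\nu$ lists. Differences along the edges of a forest are independent and uniform, so each event has probability at most $CV^{\nu-1}$. By (\ref{V}) the sum is at most
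\[
C(\ell^{40n}L^{-\eta})^\nu V^{-1}\le CL^{-3\eta\nu/5+2n}\le CL^{-2n}.
\]

In (iii) the summands are independent, of modulus one and of mean zero. By Hoeffding's inequality the probability is at most $CD^{2n}\exp(-M^{1/3}/4)$, which is negligible.

Each event involves at most $M=\ell^{15n}$ labels, and $M$ times each of the three bounds tends to zero. Hence the events sharing a label with a given event, itself included, have total probability at most $1/4$. Under this condition the local lemma \cite[Lemma 5.1.1]{as}, with weights equal to twice the probabilities, shows that any finite set of the events can be avoided. The events are open subsets of a compact product of tori, so all can be avoided together.
\end{proof}

Fix such shifts. Our approximate solution of (\ref{goal}) is
\[
\xi_\alpha=\sqrt\kappa\sum_{a\text{ of colour }\alpha}f_a,\qquad\kappa=\frac{\sigma^{2n}}{MZ_2}\le\frac1M .
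\]
By (\ref{expand}) and Lemma \ref{trace}, $\|\tau W(-u)f_a\|^2\le CZ_4e^{-c|u-p_a|^2/L^2}$. So the series defines an element of $\cX$, and $\|\xi_\alpha\|_\cX\le L^C$.

Call the triples $(a,a,0)$ in (\ref{expand}) \emph{principal}. For each colour their sum is
\[
\Theta:=\kappa\sum_{a\text{ of colour }\alpha}X_{aa0}=\sigma^{2n}\sum_{p\in\sigma\Lambda}W(p)\rho_TW(-p)=\sum_{\mu\in\sigma^{-1}\Lambda}e^{-T|\mu|^2/2}W(\mu).
\]
The last equality follows from $\rho_T=\pi^{-n}\int e^{-T|z|^2/2}W(z)\,dz$ by Poisson summation, tested on exponential vectors. The positive series over $p$ is then bounded, so it converges strongly. Since $T/\sigma^2\ge\ell^2$,
\begin{equation}\label{theta}
\|\Theta-I\|\ \text{ is negligible.}
\end{equation}

\begin{lemma}\label{error}
The functions $\Delta_{\alpha\beta}(\gamma)=\delta_{\alpha\beta}\Tr E_\gamma-B(\xi_\alpha,\xi_\beta)(\gamma)$ are negligible on $\Gamma$.
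\end{lemma}

\begin{proof}
With $a$ of colour $\alpha$ and $b$ of colour $\beta$,
\[
B(\xi_\alpha,\xi_\beta)(\gamma)=\kappa\sum_{a,b,\lambda}\vartheta_{ab\lambda}\Tr(E_\gamma X_{ab\lambda}).
\]
The principal triples contribute $\delta_{\alpha\beta}\Tr(E_\gamma\Theta)$. The trace norm of $E_\gamma$ is at most $L^C$, so by (\ref{theta}) this differs negligibly from $\delta_{\alpha\beta}\Tr E_\gamma$.

Write $z=c_b-c_a+\lambda$. By (\ref{E}) and Lemma \ref{trace}, applied to $(0,\,p_b-v,\,z,\,u-p_a)$, we have $|\Tr(E_\gamma X_{ab\lambda})|\le Z_4^{1/2}e^{-\Phi/12}$, where
\[
\Phi=L^2|u-v+p_b-p_a+z|^2+L^{-2}\bigl(|u-p_a|^2+|v-p_b|^2+|z|^2\bigr).
\]
Suppose $\Phi<\ell^2$. Then the first norm is less than $\varepsilon$ and the other three are less than $D$. If $a\ne b$, this is excluded by Lemma \ref{shifts}(i), because $p_b-p_a+\lambda\in\Lambda$. If $a=b$ and $\gamma\in\Gamma_j$, it gives $\lambda\in\Omega_j$, so $\lambda=0$ by (\ref{dioph}). Hence $\Phi\ge\ell^2$ for every nonprincipal triple. These triples contribute at most $Z_4^{1/2}e^{-\ell^2/24}\sum e^{-\Phi/24}\le L^Ce^{-\ell^2/24}$.
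\end{proof}

Next we solve the linearized equations with only a polynomial loss. Vectors and matrices of functions carry the maximum of the norms of their entries.

\begin{lemma}\label{inverse}
There is a linear map $R:\cY^d\to\cX$ with $\|R\|\le L^C$ such that $B(\xi_\alpha,Rh)=h_\alpha$ for all $h\in\cY^d$ and all $\alpha$.
\end{lemma}

\begin{proof}
For $\xi\in\cX$ put $E_\gamma^*\xi=\overline{\omega(\gamma)}W(v)\tau\xi(u)\in\cH$. For $h\in\cB^d$ define
\[
Jh=\sum_\beta\int_\Gamma h_\beta(\gamma)E_\gamma^*\xi_\beta\,d\gamma .
\]
By (\ref{decay}) and (\ref{poly}) this integral converges absolutely after $\tau W(-w)$ is applied, with a bound independent of $w$. So $Jh\in\cX$ and $\|J\|\le L^C$.

Let $(Gh)_\alpha=B(\xi_\alpha,Jh)$. The operator $G$ maps $\cB^d$ into $\cY^d$ and has kernel
\[
G_{\alpha\beta}(\gamma',\gamma)=\ip{E_{\gamma'}^*\xi_\alpha}{E_\gamma^*\xi_\beta}=\kappa\sum_{a,b,\lambda}\vartheta_{ab\lambda}\Tr(E_{\gamma'}E_\gamma^*X_{ab\lambda}),
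\]
with $a$ of colour $\alpha$ and $b$ of colour $\beta$. We claim that
\begin{equation}\label{schur}
\sup_{\alpha,\gamma'}\sum_\beta\int_\Gamma|G_{\alpha\beta}(\gamma',\gamma)-\delta_{\alpha\beta}K(\gamma',\gamma)|\,d\gamma\longrightarrow0\qquad(L\to\infty).
\end{equation}
Granting this, let $K$ and $K_1$ act entrywise. By Lemma \ref{linear}, $GK_1=I+(G-K)K_1$ on $\cY^d$. This operator maps $\cY^d$ into itself and has an inverse there of norm at most $2$. So $R=JK_1(GK_1)^{-1}$ has the required properties.

To prove (\ref{schur}), fix $\alpha$, $\gamma'$ and one component $\Gamma_j$ of the domain of integration. The label $b$ now ranges over all colours.

The principal triples give $\delta_{\alpha\beta}\Tr(E_{\gamma'}E_\gamma^*\Theta)$. By (\ref{E}) and (\ref{decay}), the trace norm of $E_{\gamma'}E_\gamma^*$ is at most $L^Ce^{-c|v-v'|^2/L^2}$. Thus (\ref{gram}), (\ref{poly}) and (\ref{theta}) show that the difference from $\delta_{\alpha\beta}K(\gamma',\gamma)$ has negligible integral.

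For the other triples write again $z=c_b-c_a+\lambda$. Lemma \ref{trace}, applied to $(0,\,v-v',\,0,\,p_b-u,\,z,\,u'-p_a)$, and the inequality $Z_6\le Z_4$ give $|\Tr(E_{\gamma'}E_\gamma^*X_{ab\lambda})|\le e^{-\Psi/12}$, where
\begin{align*}
\Psi={}&L^2\bigl|(u'-v')-(u-v)+p_b-p_a+z\bigr|^2\\
&+L^{-2}\bigl(|u'-p_a|^2+|u-p_b|^2+|v-v'|^2+|z|^2\bigr).
\end{align*}
Call a nonprincipal triple \emph{active} if $\Psi<\ell^2$ at some $\gamma\in\Gamma_j$. By (\ref{poly}), the inactive triples contribute at most
\[
e^{-\ell^2/24}\int_{\Gamma_j}\sum_{a,b,\lambda}e^{-\Psi/24}\,d\gamma\le L^Ce^{-\ell^2/24}.
\]
For any single triple we have
\begin{equation}\label{one}
\int_{\Gamma_j}e^{-\Psi/12}\,d\gamma\le C.
\end{equation}
Indeed, use the coordinates (\ref{measure}). The term $|v-v'|^2$ bounds the integral in $u+v$ by $CL^s$, and the first term of $\Psi$ then bounds the integral in $u-v$ by $CL^{-s}$.

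It remains to count the active triples. Suppose two of them have $\Psi<\ell^2$ at $\gamma_1$ and $\gamma_2$ respectively. Then $|v_1-v_2|<2D$. By (\ref{real}), $(u_1-v_1)-(u_2-v_2)$ is a vector of $S_j$ of length at most $2C_0D$. Consequently
\begin{equation}\label{two}
(p_{b_1}-p_{a_1}+z_1)-(p_{b_2}-p_{a_2}+z_2)\in\Omega_j .
\end{equation}
By (\ref{dioph}), each pair $(a,b)$ therefore occurs in at most one active triple.

Regard the active pairs with $a\ne b$ as the edges of a graph. By (\ref{two}) and Lemma \ref{shifts}(ii), this graph contains no forest with $\nu$ edges. So it has fewer than $2\nu$ nonisolated vertices, and there are at most $4\nu^2$ such pairs. By (\ref{one}) they contribute at most $C\kappa\le C/M$.

Finally let $(a,a,\lambda)$ be active. Then $0<|\lambda|<D$ and $|p_a-u'|<D$. There are $O(\ell^{4n})$ possible sites. The operator $X_{aa\lambda}$ and the function $\Psi$ are the same for the $M$ labels of colour $\alpha$ at one site, and each site has at most one active $\lambda$. By Lemma \ref{shifts}(iii), the corresponding coefficients $\vartheta_{aa\lambda}$ have a sum of modulus at most $M^{2/3}$. By (\ref{one}) these triples contribute at most $C\kappa\ell^{4n}M^{2/3}\le C\ell^{-n}$. This proves (\ref{schur}).
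\end{proof}

We can now state the main result.

\begin{theo}\label{main}
Let $S_1,\dots,S_N$ be totally real subspaces of $\C^n$ whose largest dimension $s$ satisfies $1\le s\le n-1$, and let $\eta>0$. For every sufficiently large $T$ there is a complex linear space $\cC\subset L^2(\R^n)$ of Schwartz functions, with $\dim\cC\ge T^{n-s-\eta}$, such that every unit vector $\psi\in\cC$ is nongaussian and satisfies
\begin{equation}\label{marg}
\chi_\psi(z)=e^{-T|z|^2/2},\qquad z\in S_1\cup\dots\cup S_N.
\end{equation}
If the $S_j$ span $\C^n$ over $\R$ and $T\ge1$, then every complex linear space whose unit vectors all satisfy {\rm(\ref{marg})} has dimension at most $CT^{n-s}$, where $C$ depends only on the $S_j$.
\end{theo}

\begin{proof}
We may assume $\eta\le1$. For the first part, add to the family the lines spanned by the vectors of a real basis of $\C^n$ and by their pairwise sums. A totally real subspace stays totally real when we adjoin a vector outside its complex span. So we may enlarge every member of the family to dimension $s$ and use the preceding construction.

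For a matrix $h=(h_{\alpha\beta})\in\cY^{d\times d}$ put $\varphi_\beta=R(h_{1\beta},\dots,h_{d\beta})$. Consider the map
\[
h\longmapsto\tfrac12\bigl(\Delta_{\alpha\beta}-B(\varphi_\alpha,\varphi_\beta)\bigr)_{\alpha,\beta}
\]
of the Banach space $\cY^{d\times d}$ into itself. By Lemmas \ref{error} and \ref{inverse}, $\|R\|^2\|\Delta\|\le\frac12$ for large $L$. By (\ref{B}) the map is then a contraction of the closed ball of radius $\|\Delta\|$. At its fixed point,
\[
B(\xi_\alpha,\varphi_\beta)=\tfrac12\bigl(\Delta_{\alpha\beta}-B(\varphi_\alpha,\varphi_\beta)\bigr).
\]
Interchange $\alpha$ and $\beta$, replace $\gamma$ by $-\bar\gamma$ and take complex conjugates. The right side is unchanged, and by (\ref{B}) the left side becomes $B(\varphi_\alpha,\xi_\beta)$. Adding the two identities shows that the elements $\xi_\alpha+\varphi_\alpha$ solve (\ref{goal}).

We obtain vectors $\psi_1,\dots,\psi_d$ satisfying (\ref{KL}). They are orthonormal, as the case $x=0$ shows. Their span $\cC$ satisfies (\ref{marg}), and $d\ge T^{n-s-\eta}$ for large $T$.

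Every $\xi\in\cX$ satisfies $\ip{e(w)}{\xi(0)}=e^{r^2|w|^2/2}\ip{e(0)}{\xi(rw)}$, since this holds for elements of $\cH$. Thus the Bargmann transform of $\psi_\alpha$ is $O(e^{r^2|w|^2/2})$ with $r<1$. Its Hermite coefficients decay exponentially, so $\psi_\alpha$ is a Schwartz function. If a unit vector $\psi\in\cC$ were gaussian, the added lines would determine its linear and quadratic forms. Then $\chi_\psi(z)=e^{-T|z|^2/2}$ for all $z$, that is, $|\psi\rangle\langle\psi|=\rho_T$. This is impossible because $\rho_T$ has infinite rank.

For the second part, let $\psi_1,\dots,\psi_m$ be orthonormal vectors in a space satisfying (\ref{marg}). Polarization gives (\ref{KL}). For $z\in S_j$ we have $\|Y(z)\psi_\alpha\|^2=T|z|^2$. As the $S_j$ span, $\|Y(z)\psi_\alpha\|^2\le CT|z|^2$ for all $z$.

Choose $S_j$ of dimension $s$ and a cubic lattice of mesh $T^{-1/2}$ in it. Let $\mathcal F$ be the family of vectors $W(x)\psi_\alpha$, where $x$ runs over the lattice points with $|x|\le T^{1/2}$. It has at least $c\,mT^s$ members. By (\ref{KL}) its Gram matrix has norm at most $\sum_{k\in\Z^s}e^{-|k|^2/2}\le C$. In each member of $\mathcal F$ the mean of $\cN$ is at most $C_1T$, for a constant $C_1$. Let $\Pi$ be the spectral projection of $\cN$ for $[0,2C_1T]$. Markov's inequality gives $\|\Pi f\|^2\ge\frac12$ for $f\in\mathcal F$. Hence
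\[
\tfrac12c\,mT^s\le\sum_{f\in\mathcal F}\|\Pi f\|^2\le C\Tr\Pi\le CT^n . \qedhere
\]
\end{proof}

\begin{coro}\label{cor}
Let $S_1,\dots,S_N$ be arbitrary subspaces of $\C^n$ of dimension at most $s$, where $1\le s\le n-1$. Then there is a nongaussian pure state whose marginal on every $S_j$ is gaussian. More precisely, there is a symplectic map $A$ such that the first part of Theorem \ref{main} holds with $e^{-T|Az|^2/2}$ on the right of {\rm(\ref{marg})}.
\end{coro}

\begin{proof}
Suppose the symplectic form has rank $2m$ on $S_j$, and $\dim S_j=2m+l$. Let $e_1,\dots,e_n$ be the standard complex basis. The vectors
\[
e_k,\quad ie_k+e_{m+k}\quad(1\le k\le m),\qquad e_{2m+1},\dots,e_{2m+l}
\]
are linearly independent over $\C$. Their real span is thus totally real, and it has the same dimension and rank as $S_j$. By Witt's theorem it is the image of $S_j$ under a symplectic map.

It follows that the maps $A$ for which $AS_j$ is not totally real form a proper real analytic subset of the connected group $Sp(2n,\R)$. Choose $A$ outside these $N$ subsets and apply Theorem \ref{main} to the $AS_j$. Let $U_A$ be a metaplectic operator with $U_A^*W(z)U_A=W(Az)$. It maps the Schwartz space and the set of gaussian states onto themselves, and $\chi_{U_A\psi}(z)=\chi_\psi(Az)$. So $U_A\cC$ is the required space.
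\end{proof}

\begin{remark}\label{code}
Let $F_1,\dots,F_m$ be subspaces with $\dim(F_j+F_k)\le s$ for all $j,k$, where $1\le s\le n-1$. Apply the corollary to these sums. The projection $\Pi$ onto the resulting space satisfies
\[
\Pi\,W(z)^*W(z')\,\Pi\in\C\,\Pi,\qquad z,z'\in F_1\cup\dots\cup F_m .
\]
These are the conditions of Knill and Laflamme \cite{kl} for exact correction of all displacements along the $F_j$. The code has dimension at least $T^{n-s-\eta}$. Its states have mean particle number $O(T)$, because the lines added in the proof of Theorem \ref{main} span the phase space. By contrast, the linear codes of \cite{br,ls} for unbounded displacements have codewords that are not normalizable.
\end{remark}

\begin{example}
Take $n=2$ and $s=1$. Every line is totally real. So for any finite list of quadratures of two modes, and all large $T$, there is a pure state in which each of them has exactly the same normal distribution as in $\rho_T$. No number of repeated measurements from this list, each made on a fresh copy, distinguishes the two states. Yet one is pure and nongaussian, and the other is mixed and gaussian.
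\end{example}

\begin{example}
Take $n=2m+1$ and $s=2m$, with $m\ge1$. Fix finitely many decompositions of the system into modes, related by symplectic maps. By Corollary \ref{cor} there is a nongaussian pure state for which the reduced state of every set of $m$ modes, in each of these decompositions, is gaussian.
\end{example}

\section{A characterization of pure gaussian states}
The restriction on the dimension in Corollary \ref{cor} is necessary. Recall that a subspace is Lagrangian if it has dimension $n$ and the symplectic form vanishes on it.

\begin{theo}\label{rigid}
Let $S_1,S_2$ be Lagrangian subspaces of $\C^n$ with $S_1\cap S_2=\{0\}$. A pure state with gaussian marginals on $S_1$ and $S_2$ is gaussian.
\end{theo}

\begin{proof}
After a symplectic change of coordinates, the hypothesis says that $|\psi|^2$ and $|\widehat\psi|^2$ are gaussian densities on $\R^n$. By Fourier inversion, $\psi$ extends to an entire function with $|\psi(z)|\le Ce^{C|z|^2}$. The entire function $\psi(z)\overline{\psi(\bar z)}$ agrees on $\R^n$, and hence on $\C^n$, with the exponential of a quadratic polynomial. So $\psi$ has no zeros, and $\psi=e^f$ with $f$ entire and $\re f\le C(1+|z|^2)$. The Borel--Carath\'eodory inequality on complex lines shows that $f$ is a polynomial of degree at most two. Thus $\psi$ is gaussian.
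\end{proof}

\begin{coro}
Let $n\ge2$ and $1\le s\le2n$. Every finite family of $s$-dimensional subspaces of $\C^n$ admits a nongaussian pure state with gaussian marginals if and only if $s\le n-1$. For $s=n-1$ there are countably infinite families that admit no such state.
\end{coro}

\begin{proof}
For $s\le n-1$ use Corollary \ref{cor}. For $s\ge n$ take subspaces containing the two subspaces of Theorem \ref{rigid}. For the last assertion take countably many distinct hyperplanes in each of those two subspaces. A probability measure on $\R^n$ with gaussian projections on infinitely many hyperplanes is gaussian \cite[Theorem 3.1]{mp}. So both Lagrangian marginals are gaussian, and Theorem \ref{rigid} applies.
\end{proof}

\begin{example}
Total reality cannot be omitted from Theorem \ref{main}. Let $n\ge3$. Consider the planes corresponding to the pairs $(Q_1,P_1)$, $(Q_1,Q_k)$ and $(Q_1,P_k)$, $2\le k\le n$. They have dimension $2\le n-1$, and only the first is not totally real.

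Suppose a unit vector $\psi$ satisfies (\ref{marg}) on these planes for some $T>1$. View $\psi$ as a function of $x=x_1$ with values in $L^2(\R^{n-1})$, and put $\phi(x)=\psi(x)/\|\psi(x)\|$. The reduced state of the first mode is thermal, so Mehler's formula gives
\[
\ip{\phi(x')}{\phi(x)}=\exp\bigl(-\tfrac14(T-T^{-1})(x-x')^2\bigr)
\]
for almost all $(x,x')$. The other marginals say that $Q_1$ is independent of each $Q_k$ and each $P_k$, $k\ge2$. Hence, for almost every $x$, these operators have second moment $T/2$ in the state $\phi(x)$. So $\phi(x)$ lies in a fixed compact subset of $L^2(\R^{n-1})$.

By Fubini's theorem we can choose $x_m\in[m,m+1]$, $m\ge1$, so that both conclusions hold for all the chosen points and pairs. The unit vectors $\phi(x_m)$ then lie in a compact set, while $\ip{\phi(x_m)}{\phi(x_{m'})}\to0$ as $|m-m'|\to\infty$. This is a contradiction.
\end{example}

\end{document}
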